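# Optimal Rates for Detecting Carlini–Wagner Attacks via Counter Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlini–Wagner (CW) attacks fool a neural network by iteratively minimizing the size of a perturbation. They can be exposed by attacking a suspicious image once more and measuring how far it moves. Rottmann, Maag, Peyron, Krejić and Gottschalk showed that the AUROC of this detector tends to one. Their theorem treats the $\ell_2$ norm, needs non-degeneracy assumptions, tunes the detector to the unknown limit of the attack, and gives no rate. We prove asymptotically perfect detection for all ReLU networks and all $\ell_p$ norms, $1\le p\le\infty$, with a counter attack that knows nothing about the attacker. For bounded data densities and slowly varying learning rates $\alpha_k$, any fixed fraction below one of the attacked images is detected at a false positive rate $O(\alpha_k)$. If the attacker stops just before recrossing the decision boundary, then $1-\mathrm{AUROC}=O(\alpha_k)$. For a harmonic schedule, no detector improves on either order, on any non-constant classifier. Finally, attacks with a random confidence parameter can always be detected asymptotically perfectly if and only if the law of that parameter is singular.

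## 1 Introduction

Image classifiers based on deep neural networks can be made to change their prediction by perturbations that a human does not notice [15]. The attack of Carlini and Wagner [3] searches for the smallest such perturbation. It runs a gradient method on the sum of an $\ell_p$ distortion and a penalty that vanishes once the prediction has changed. The attack can be targeted or untargeted, and a confidence parameter prescribes by how much the new class has to win.

### 1.1 Defense Methods

One response is to harden the network, for instance by distillation [13] or adversarial training [10]. Distillation is broken by the CW attack [3], and adversarial training requires a new network. Here the network is given and is left unchanged.

### 1.2 Detection Methods

Another response is to reject attacked inputs. Doing so for every small perturbation is nearly as hard as robust classification [16], so it is natural to exploit how an attack is computed. A minimal perturbation ends just behind the decision boundary, and a second attack started there has little distance to cover. Worzyk and Kramer [17] proposed this *counter attack* as a detector. Zhou et al. [19] studied a variant. Both works are experimental.

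### 1.3 Our Contribution

Rottmann et al. [14, Theorem 5] proved that the area under the ROC curve (AUROC) of the counter attack tends to one with the number $k$ of attack iterations. They take $p=2$, square summable learning rates and a large penalty parameter. They assume that the penalty has non-zero gradients on the linear regions, that region boundaries avoid the decision boundary, and that adjacent gradients are linearly independent. Their counter attack is tuned to the distance between the attacked image and the limit of the attack, which a defender does not know. That it ever changes the class is assumed. They leave $p\neq2$ and the confidence parameter open.

We prove the following.

- For every ReLU network and every $p\in[1,\infty]$, the adversarial iterates approach the decision boundary. For slowly varying learning rates $\alpha_k$, their distance to it is $O(\alpha_k)$ (Theorem 3).
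- A counter attack that depends only on the network and the inspected image succeeds on all images near the boundary. Its length is comparable to the logit margin (Theorem 4).
- The AUROC tends to one for every pair of attack and counter attack norms, without the assumptions listed above. Detection takes place at a false positive rate $O(\alpha_k)$, and for a natural stopping rule $1-\mathrm{AUROC}=O(\alpha_k)$ (Theorem 5).
- For a harmonic schedule these orders are optimal among all detectors (Theorem 6).
- A known fixed confidence does not protect the attacker. A random one can do so exactly when its law is not singular (Theorem 7).

### 1.4 Related Work

Marro and Lombardi [11] study the computational complexity of counter attacks. Zhang et al. [18] certify margin-based detection of all attacks within a given budget. Their threshold scales with the budget, whereas ours scales with the learning rate and tends to zero. Evading a detector by imitating the logits of clean data is an idea of Hosseini et al. [8]. Theorem 7(b) is a rigorous example in that spirit.

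That subgradient methods on tame functions accumulate at stationary points is known [6], and [2] treats inexact steps. Our descent lemma uses the projection formula of [1]. It also uses the idea of following the iterates through nested tubes around strata, as in Lai and Song [9] and Chzhen and Schechtman [4]. The tubes in [4] have radii that are fractional powers of the step size. In the piecewise affine case we obtain radii proportional to the step size, which the optimal rate requires. Geometrically decaying steps are classical in convex optimization [7].

## 2 Detection by Counter Attack

Images are points of $Q=[0,1]^n$. We write $|\cdot|$ and $\operatorname{dist}$ for the Euclidean norm and distance, $B(x,r)$ for closed balls, and $P_Q$ for the projection onto $Q$. *Piecewise affine* means continuous with finitely many polyhedral affine pieces.

The logits $Z:\mathbb R^n\to\mathbb R^c$, $c\ge2$, form an arbitrary piecewise affine map. This covers ReLU networks with convolutions, pooling and skip connections. Put
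$$m_i=Z_i-\max_{j\ne i}Z_j,\qquad M=\min_i|m_i|.$$
The predicted class is $\kappa(x)=i$ if $m_i(x)>0$, and $\kappa(x)=0$ in case of a tie. The margin $M(x)$ equals $m_{\kappa(x)}(x)$ if $\kappa(x)\neq0$, and vanishes otherwise.

We write $\partial h$ for the Clarke subdifferential [5] and $N_Q$ for the normal cone of $Q$. The *stationary set* of $h$ is
$$S(h)=\{x\in Q:0\in\partial h(x)+N_Q(x)\}.$$
The values of $h$ on $S(h)$ are its *stationary values*.

### 2.1 The CW Attack

Let $\rho_p(u)=\|u\|_p^p$ for $1\le p<\infty$, and $\rho_\infty(u)=\|u\|_\infty$. Let $x_0\in Q$ have class $t\ne0$, and let $\eta\ge0$ be the confidence. Put $\psi=m_t+\eta$ for an untargeted attack, and $\psi=\eta-m_{t'}$ for an attack with target $t'\ne t$. With $f=\max\{\psi,0\}$ and any $a>0$, the attack is
$$x_{k+1}=P_Q(x_k-\alpha_kG_k),\qquad G_k\in\partial F(x_k),\qquad F(x)=\rho_p(x-x_0)+af(x). \tag{1}$$
Throughout, $\alpha_k>0$ is non-increasing, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. The schedule is *slowly varying* if $\alpha_{k+1}/\alpha_k\to1$. This holds for all power laws.

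A point $x$ is *feasible* if $f(x)=0$. Note that $x_0$ is not feasible. We denote by $\Sigma$ the boundary of $\{f>0\}$ in $\mathbb R^n$. The attack is *successful* if infinitely many iterates are feasible.

A *stopping rule* selects, for a successful attack and each $k\ge1$, a feasible iterate $x_{i_k}$ with $i_k\ge k$. Two rules are of particular interest.

- The *counting rule*, used in [14], returns the $k$-th feasible iterate.
- The *exit rule* returns the first $x_i$ with $i\ge k$ and $\psi(x_i)\le0\le\psi(x_{i+1})$. It describes an attacker who keeps working on the distortion while the penalty is inactive.

The exit rule is well defined because $\psi(x_k)\ge0$ infinitely often. Otherwise, for all large $k$ we would have $G_k\in\partial\rho_p(x_k-x_0)$, and so $\langle G_k,x_k-x_0\rangle\ge\rho_p(x_k-x_0)\ge r$ for a fixed $r>0$. Then $|x_{k+1}-x_0|^2\le|x_k-x_0|^2-2r\alpha_k+O(\alpha_k^2)$, which contradicts $\sum\alpha_k=\infty$.

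### 2.2 The CW Counter Attack

The defender fixes $q\in[1,\infty]$, $b>0$ and $\sigma\in(0,1)$. Given an image $y$ of class $t\ne0$, the counter attack applies iteration (1) to
$$\rho_q(x-y)+b\max\{m_t(x),0\}.$$
It starts at $y_0=y$ and uses the learning rates
$$\beta_j=M(y)(1-\sigma)^j/b. \tag{2}$$
It stops as soon as $m_t(y_j)\le0$. Let $y^+$ be the last iterate, or the limit if the iteration does not stop. This limit exists because (2) is summable.

The counter attack *succeeds* if $\kappa(y^+)\ne t$, and then we set $D(y)=\|y^+-y\|_q$. If it fails, we assign the maximal value $D(y)=n$. If $\kappa(y)=0$, we set $D(y)=0$. Small values of $D$ indicate an attack.

### 2.3 Theoretical Considerations

Both attacks will be treated as perturbed subgradient methods. Let $h$ be piecewise affine and put $L=1+\operatorname{Lip}(h)$. For $\varepsilon\le1$, an *$\varepsilon$-run* of $h$ is a sequence in $Q$ with
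$$z_{i+1}=P_Q\big(z_i-\gamma_i(g_i+e_i)\big),\qquad g_i\in\partial h(z_i),\quad |e_i|\le\varepsilon,\quad\gamma_i>0.$$
One step moves the point by at most $L\gamma_i$ and changes $h$ by at most $L^2\gamma_i$.

**Lemma 1.** *The set $S(h)$ is closed, and $h$ has finitely many stationary values. There are $\varepsilon,\bar\gamma,\theta,C,R>0$ and $N\in\mathbb N$, depending only on $h$, such that the following holds for all $\varepsilon$-runs with $\bar\gamma\ge\gamma_0\ge\gamma_1\ge\cdots$.*

*(a) If $\operatorname{dist}(z_i,S(h))>C\gamma_0$ for $0\le i\le l$, then $h(z_l)\le h(z_0)-\theta\sum_{i<l}\gamma_i+C\gamma_0$.*

*(b) If $\operatorname{dist}(z_0,S(h))>R\gamma_0$ and $\gamma_{N-1}\ge\gamma_0/2$, then $h(z_N)\le h(z_0)-\gamma_0$.*

The proof is in Appendix A.1. Whenever we apply the lemma, we write
$$H=LR+L^2N+1.$$

The next statement is essentially known (cf. [6]). Appendix A.2 derives it from Lemma 1 under our hypotheses.

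**Lemma 2.** *The values $F(x_k)$ converge, and every accumulation point of $(x_k)$ lies in $S(F)$. If $1<p<\infty$, then $(x_k)$ converges.*

We now locate the feasible iterates. The speed at which $x_k$ approaches its limit plays no role.

**Theorem 3.** *For every successful attack, $\operatorname{dist}(x_k,\Sigma)\to0$ along the feasible iterates. If the schedule is slowly varying, then $\operatorname{dist}(x_k,\Sigma)=O(\alpha_k)$ along the feasible iterates.*

*Proof.* In the interior of $\{f=0\}$, the function $F$ agrees with the convex function $\rho_p(\cdot-x_0)$. The only stationary point of the latter is $x_0$, which is not feasible. So this interior misses $S(F)$, and the first claim follows from Lemma 2.

For the second claim, put $h=F$ if $p\in\{1,\infty\}$. Otherwise let $x^*=\lim x_k$, $v=\nabla\rho_p(x^*-x_0)$ and $h=\langle v,\cdot\rangle+af$. In both cases $h$ is piecewise affine, a tail of $(x_k)$ is an $\varepsilon$-run of $h$, and $h(x_k)$ has a limit $\lambda$. Put $d_k=h(x_k)-\lambda$. All statements below concern sufficiently large $k$.

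There are finitely many stationary values, so a point of $S(h)$ within $R\alpha_k$ of $x_k$ must have the value $\lambda$. The existence of such a point forces $|d_k|\le LR\alpha_k$. By Lemma 1(b),
$$|d_k|>LR\alpha_k\quad\Longrightarrow\quad d_{k+N}\le d_k-\alpha_k. \tag{3}$$

*Step 1: $d_k\ge-LR\alpha_k$.* Otherwise (3) gives $d_{k+N}\le d_k<-LR\alpha_{k+N}$. By induction, $d_{k+iN}\le d_k<0$ for all $i$. This contradicts $d_k\to0$.

*Step 2: $d_k\le H\alpha_k$.* Suppose this holds at $k$. Then $d_{k+N}\le(H-1)\alpha_k$. This follows from (3) if $d_k>LR\alpha_k$, and from $d_{k+N}\le d_k+L^2N\alpha_k$ otherwise. Slow variation gives $(H-1)\alpha_k\le H\alpha_{k+N}$, so the inequality passes from $k$ to $k+N$.

It also holds for arbitrarily large $k$ in each residue class modulo $N$. If it did not, (3) would drive $d_k$ to $-\infty$, since the monotone series $\sum\alpha_k$ diverges on each class.

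*Step 3: $\operatorname{dist}(x_k,S(h))=O(\alpha_k)$.* Fix an integer $J>4H$. We have $\alpha_{k+JN}\ge\alpha_k/2$. If $\operatorname{dist}(x_k,S(h))>(R+LJN)\alpha_k$, then Lemma 1(b) applies to $J$ consecutive blocks of $N$ steps. Together with Step 2, this gives
$$d_{k+JN}\le H\alpha_k-J\alpha_k/2<-H\alpha_k\le -LR\alpha_{k+JN},$$
contradicting Step 1.

*Step 4.* Let $z_k\in S(h)$ be nearest to $x_k$. We claim that $z_k$ is not interior to $\{f=0\}$. For $p\in\{1,\infty\}$ this was shown above. For the other $p$, stationarity at an interior point would give $\langle v,x_0-z_k\rangle\ge0$. However, $z_k\to x^*$, and
$$\langle v,x_0-x^*\rangle=-p\,\rho_p(x^*-x_0)<0$$
because $x^*$ is feasible and hence differs from $x_0$. This proves the claim. If $x_k$ is feasible, the segment from $x_k$ to $z_k$ therefore meets $\Sigma$. ∎

Next we show that the counter attack works, even at degenerate corners of the decision boundary.

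**Theorem 4.** *For every network and every $q$ there are $b_0,\sigma_0,\delta>0$ such that the following holds for $b\ge b_0$ and $0<\sigma\le\sigma_0$, with a constant $K$ independent of $y$.*

*(a) The counter attack succeeds whenever $0<M(y)\le\delta$, and*
$$K^{-1}M(y)\le D(y)\le KM(y)\qquad\text{for all }y\in Q. \tag{4}$$

*(b) Suppose that $0$ is not a stationary value of any $m_t$. This holds for almost every output bias, whatever the other weights are. Then, for $0<M(y)\le\delta$, the counter attack stops within a number of steps that depends only on the network. Moreover, (2) may be replaced by any non-increasing, non-summable schedule with $M(y)+b\beta_0\le\delta$. The iteration then stops at distance at most $K(M(y)+b\beta_0)$ from $y$.*

*Proof.* There are finitely many classes, so we may fix $t=\kappa(y)$. Apply Lemma 1 to $h=m_t$. Choose $b_0$ so that the subgradients of $\rho_q$ on $[-1,1]^n$ have norm at most $\varepsilon b_0$. By the Clarke sum rule, the counter attack is, until it stops, an $\varepsilon$-run of $h$ with steps $\gamma_j=b\beta_j$.

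Choose $\delta_0>0$ such that $[-\delta_0,\delta_0]$ contains no non-zero stationary value. Choose $\sigma_0$ and $\delta$ with
$$(1-\sigma_0)^N\ge1-1/H\ge\tfrac12,\qquad \delta\le\min\{\bar\gamma,\delta_0/(2H)\}.$$

(a) Let $0<M(y)\le\delta$, and suppose that the iteration does not stop. We show by induction that $h(y_j)\le H\gamma_j$ for $j=0,N,2N,\dots$. For $j=0$ we have $h(y_0)=\gamma_0$.

If $h(y_j)\le LR\gamma_j$, then $h(y_{j+N})\le(H-1)\gamma_j$ by the Lipschitz bound. If $LR\gamma_j<h(y_j)\le H\gamma_j$, then $h$ maps $B(y_j,R\gamma_j)$ into $(0,\delta_0]$. This ball therefore misses $S(h)$, and Lemma 1(b) again gives $h(y_{j+N})\le(H-1)\gamma_j$. Since $(H-1)\gamma_j\le H\gamma_{j+N}$, the induction is complete. It follows that $h(y^+)=0$.

So the counter attack succeeds whether or not it stops, and $|y^+-y|\le LM(y)/\sigma$. For $M(y)>\delta$ we have $D(y)\le n\le nM(y)/\delta$. By equivalence of norms, this proves the upper bound in (4). The lower bound follows from $M(y)\le h(y)-h(y^+)\le L|y-y^+|$ in case of success, and from the boundedness of $M$ in case of failure.

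(b) Changing the $t$-th output bias adds a constant to $m_t$. Hence the semialgebraic set of biases for which $0$ is a stationary value of $m_t$ meets every line in the $t$-th coordinate direction in finitely many points. It is thus a null set.

Under the hypothesis, $[-\delta_0,\delta_0]$ contains no stationary value. Hence $B(y,R\gamma_0)$ misses $S(h)$. Unless the iteration has stopped earlier, Lemma 1(b) gives $h(y_N)\le M(y)-\gamma_0=0$.

For a general schedule, decrease $\delta$ so that $(1+C+L^2+LC)\delta\le\delta_0$. We claim that, as long as the iteration has not stopped,
$$0<h(y_l)\le M(y)+C\gamma_0-\theta\sum_{j<l}\gamma_j .$$
If this holds before index $l$, then $h(y_j)\le M(y)+(C+L^2)\gamma_0$ for $j\le l$. Thus $|h|\le\delta_0$ on the balls $B(y_j,C\gamma_0)$, and Lemma 1(a) gives the claim at $l$. So the iteration stops, after a path of length at most $L\big((M(y)+C\gamma_0)/\theta+\gamma_0\big)$. ∎

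Now let the original image be a random variable $X$ with $P(\kappa(X)=0)=0$. Subgradients, targets and stopping indices are chosen measurably. Let $\mathcal A$ be the event that the attack on $X$ is successful, and assume $P(\mathcal A)>0$. On $\mathcal A$, let $Y_k=x_{i_k}$ be the attacked image.

A *score* is a Borel function $\Phi:Q\to\mathbb R$. With an independent copy $X'$ of $X$, put
$$\mathrm{AUROC}_k(\Phi)=P\big(\Phi(Y_k)<\Phi(X')\mid\mathcal A\big)+\tfrac12P\big(\Phi(Y_k)=\Phi(X')\mid\mathcal A\big).$$

**Theorem 5.** *Fix any network, any $q\in[1,\infty]$, and $b,\sigma$ as in Theorem 4. Consider any targeted or untargeted attack with $p\in[1,\infty]$, $a>0$ and $\eta=0$.*

*(i) For every stopping rule, $\mathrm{AUROC}_k(D)\to1$.*

*Suppose in addition that $X$ has a bounded density.*

*(ii) For every slowly varying schedule, every stopping rule and every $\epsilon>0$, there are constants $C_\epsilon,C'_\epsilon$ such that*
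$$P\big(D(Y_k)\le C_\epsilon\alpha_k\text{ for all }k\mid\mathcal A\big)\ge1-\epsilon,$$
*while $P(D(X)\le C_\epsilon\alpha_k)\le C'_\epsilon\alpha_k$ for all $k$.*

*(iii) For every schedule and the exit rule, there is a constant $C'$ such that $1-\mathrm{AUROC}_k(D)\le C'\alpha_k$ for all $k$.*

*Proof.* Since $\eta=0$, the Lipschitz function $M$ vanishes on $\Sigma$. By (4), $D(Y_k)$ is at most a constant multiple of $\operatorname{dist}(Y_k,\Sigma)$.

(i) Theorem 3 gives $D(Y_k)\to0$ on $\mathcal A$, and (4) gives $D(X')>0$ almost surely. Dominated convergence finishes the proof, as in [14, Lemma 4].

For the remaining parts we show that there is $K'$ with
$$P(D(X)\le r)\le K'r\qquad\text{for all }r>0. \tag{5}$$
It suffices to treat small $r$. By (4), the event implies $|m_i(X)|\le Kr$ for some $i$. On a piece where $m_i$ is affine and non-constant, this condition describes a slab whose volume in $Q$ is $O(r)$. On a piece where $m_i$ is a non-zero constant, it fails for small $r$. A piece where $m_i\equiv0$ has probability zero. This proves (5).

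(ii) By Theorem 3 and $\alpha_{i_k}\le\alpha_k$, the random variable $\sup_kD(Y_k)/\alpha_k$ is finite on $\mathcal A$. Choose $C_\epsilon>0$ so that it is exceeded with conditional probability at most $\epsilon$, and apply (5).

(iii) With $i=i_k$, the exit rule gives
$$M(Y_k)\le|\psi(x_i)|\le|\psi(x_{i+1})-\psi(x_i)|.$$
The subgradients $G_i$ are bounded uniformly in $x_0$. So $D(Y_k)\le K''\alpha_k$ with a deterministic constant $K''$. Hence $1-\mathrm{AUROC}_k(D)\le P(D(X')\le K''\alpha_k)$, and (5) applies. ∎

In [14] the reference statistic for a clean image is the length of the primary attack on it. That length is also bounded below by a constant multiple of the margin, and this is all we used about $D(X')$. So Theorem 5 holds for that comparison too. By the same proof, it also holds for the score $M$.

## 3 Exactly Solvable Examples

We now study the attack near a flat piece of the boundary, where it can be computed explicitly. This yields limits that bind every detector.

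Let $p=2$, $\alpha_0\le\frac12$, and $f=\max\{s,0\}$, where $s$ is affine with gradient $g\neq0$. Put $\omega=a|g|^2$ and $s_k=s(x_k)$, and suppose $0<s_0\le\omega/4$. We omit the projection for now and check in each application that it is inactive. As long as no $s_k$ vanishes, (1) reads
$$x_k-x_0=\frac{s_k-s_0}{|g|^2}\,g,\qquad s_{k+1}=s_k+\alpha_k\big(2(s_0-s_k)-\omega\chi_k\big),\qquad\chi_k=\mathbf 1_{\{s_k>0\}}. \tag{6}$$
The difference $s_k-s_0$ is determined by $\chi_0,\dots,\chi_{k-1}$. So only countably many values of $s_0$ ever lead to $s_k=0$. They have probability zero below, and we discard them.

By induction,
$$-\omega\alpha_0\le s_k\le s_0. \tag{7}$$
Indeed, a positive $s_k$ decreases by an amount in $[\omega\alpha_k/2,\omega\alpha_k]$. A negative $s_k$ increases by at least $2\alpha_ks_0$, to a value of at most $2\alpha_ks_0$. In particular, $s_k$ changes sign infinitely often, so the attack is successful.

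Suppose moreover that $s_0\le\omega/8$ and that the schedule is slowly varying. Then $s_{k-1}<0<s_k$ implies $s_{k+1}\le2\alpha_{k-1}s_0-\omega\alpha_k/2\le-\omega\alpha_k/8$ for large $k$. So the order in Theorem 3 is sharp for every such schedule. For a harmonic schedule, the type used in the experiments of [14], much more is true.

**Theorem 6.** *Suppose that the network predicts at least two classes on $Q$, and that the density of $X$ is bounded above and below by positive constants. Consider the untargeted $\ell_2$ attack with $\eta=0$, any $a>0$, and $\alpha_k=1/(2(k+n_0))$ for a sufficiently large integer $n_0$. Use the counting rule or the exit rule. Then $P(\mathcal A)>0$, and there is $c_1>0$ such that for all $k\ge1$:*

*(a) every Borel set $E\subset Q$ with $P(Y_k\in E\mid\mathcal A)\ge1-c_1$ satisfies $P(X\in E)\ge c_1\alpha_k$;*

*(b) every score $\Phi$ satisfies $1-\mathrm{AUROC}_k(\Phi)\ge c_1\alpha_k$.*

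The set $E$ and the score $\Phi$ may depend on $k$, on the attack and on the law of $X$.

*Proof.* Let $t$ be a predicted class. Cut $\mathbb R^n$ by finitely many hyperplanes into cells on each of which $m_t$ is affine, and either positive or non-positive throughout. A generic segment in $(0,1)^n$ from class $t$ to another class crosses one hyperplane at a time, and at some point $z$ it passes from a positive to a non-positive cell. On a ball $B(z,r)\subset(0,1)^n$ we therefore have $\max\{m_t,0\}=\max\{s,0\}$, with $s$ affine, non-constant and $s(z)=0$.

Let
$$U=\{x\in B(z,r/2):s_*\le s(x)\le2s_*\}.$$
Choose $s_*>0$ so small that $\pi:=P(X\in U)>0$ and $2s_*<\min\{\omega,r|g|\}/4$. Take $n_0\ge2$ so large that $\omega\alpha_0<r|g|/4$. By (6) and (7), an attack started in $U$ stays in the interior of $B(z,r)$. So (6) describes it, and $P(\mathcal A)\ge\pi$.

Put $u_k=2(k+n_0-1)s_k$ and $N_k=\sum_{j<k}\chi_j$. Then (6) becomes
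$$u_{k+1}=u_k+2s_0-\omega\chi_k,\qquad x_k-x_0=-\frac{aN_k}{2(k+n_0-1)}\,g. \tag{8}$$
Since $2s_0\le\omega/2$, the first negative $u_k$ occurs within $n_0$ steps. After that, every positive term is below $2s_0$ and is followed by a negative one. A string of negative terms starts above $-\omega$, so its length is at most $1+\omega/(2s_*)$.

For the exit rule, $i_k-k$ is thus bounded uniformly on $U$, and $0\le N_{i_k}\le i_k$. For the counting rule, $i_k=k-1+N_{i_k}$ and $N_{i_k}\le n_0+k$. In both cases the pair $(i_k,N_{i_k})$ takes $O(k)$ values. By (8), so does $Y_k-X$ on the event $\{X\in U\}$.

The bounds on the density now give a constant $\Lambda$ with
$$\Pi_k(E):=P(X\in U,\ Y_k\in E)\le\Lambda k\,P(X\in E)$$
for all Borel sets $E\subset Q$. The measure $\Pi_k$ has mass $\pi$ and is dominated by the law of $Y_k$ given $\mathcal A$.

If $P(Y_k\in E\mid\mathcal A)\ge1-\pi/2$, then $\Pi_k(E)\ge\pi/2$, and so $P(X\in E)\ge\pi/(2\Lambda k)$. This proves (a). Lemma 8 in Appendix A.3 gives $1-\mathrm{AUROC}_k(\Phi)\ge\pi^2/(16\Lambda k)$, which proves (b). ∎

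Rottmann et al. expected the attack to remain noticeable when a confidence parameter is used. The next theorem determines when it can still be detected perfectly.

**Theorem 7.** *Let $\eta$ be drawn independently of $X$ from a law $\nu$ on $[0,\infty)$ that is known to the defender.*

*(a) Let $\nu$ be singular with respect to Lebesgue measure. For every network and every $X$ with a density, there is one score $\Phi$ with $\mathrm{AUROC}_k(\Phi)\to1$ for all $p$, $a$, schedules and stopping rules. If $\nu$ is a point mass and the density is bounded, $\Phi$ can be chosen to satisfy Theorem 5(ii) as well.*

*(b) Let $\nu$ not be singular. Then there are a linear classifier, an $X$ with bounded density and an $\ell_2$ attack such that*
$$\limsup_{k\to\infty}\ \sup_\Phi\mathrm{AUROC}_k(\Phi)<1.$$
*If $\nu$ is uniform on an interval $(0,\eta_0)$, the example can be chosen so that $\sup_\Phi\mathrm{AUROC}_k(\Phi)\to\frac12$.*

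*Proof.* (a) Let $\Sigma_\eta$ be the union of the sets $\Sigma$ over all classes and targets. It lies in finitely many hyperplanes. For a point mass, the score $\operatorname{dist}(\cdot,\Sigma_\eta)$ is therefore positive at $X$ almost surely, and it satisfies (5) if the density is bounded. The proofs of Theorem 5(i) and (ii) apply unchanged.

A general singular $\nu$ is concentrated on a union of compact null sets $J_1,J_2,\dots$. Fix finitely many hyperplanes such that all $m_i$ are affine on the resulting cells. Let $E_j$ be the union of these hyperplanes and of the sets $\{x:\pm\varphi(x)\in J_j\}$, where $\varphi$ runs over the non-constant affine pieces of the $m_i$. Then $E_j$ is a closed null set, and it contains $\Sigma_\eta$ for every $\eta\in J_j$.

Choose $\delta_j>0$ with $P(\operatorname{dist}(X,E_j)\le\delta_j)\le2^{-j}$, and put
$$\Phi=\inf_j\operatorname{dist}(\cdot,E_j)/\delta_j .$$
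By the Borel–Cantelli lemma, $\Phi(X')>0$ almost surely. By Theorem 3, $\Phi(Y_k)\to0$ almost surely on $\mathcal A$. Dominated convergence gives the claim.

(b) First let $\nu$ be uniform on $(0,\eta_0)$. Take two classes with $Z_1-Z_2=4\eta_0(x^{(1)}-\frac12)$, where $x^{(1)}$ is the first coordinate. Let $X$ be uniform on $[\frac14,\frac34]\times[0,1]^{n-1}$. Use the untargeted attack with $a=1/(2\eta_0)$, any schedule with $\alpha_0<\frac18$, and the counting rule or the exit rule.

With $s=\psi$ we have $\omega=8\eta_0$ and $s_0=\eta+4\eta_0|X^{(1)}-\frac12|\le\omega/4$. Let $\zeta$ be the sign of $X^{(1)}-\frac12$. Only the first coordinate moves, and
$$x_k^{(1)}=\tfrac12+\zeta\,\frac{s_k-\eta}{4\eta_0}.$$
By (7) this number lies in $(0,1)$, so the projection is inactive. By (6), $s_{i_k}=e_k(s_0)$ is a function of $s_0$ alone. By Theorem 3, $e_k\to0$ pointwise.

The pair $(s_0,\eta)$ has a density $\phi(u,v)$, and it is independent of $\zeta$ and of the other coordinates. The pair $(s_0,\eta-e_k(s_0))$ has the density $\phi(u,v+e_k(u))$. This tends to $\phi$ in $L^1$, by continuity of translations in $v$ and dominated convergence in $u$. Hence $Y_k$ converges in total variation to
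$$\Big(\tfrac12-\frac{\zeta\eta}{4\eta_0},\,X^{(2)},\dots,X^{(n)}\Big).$$
This vector has the law of $X$. For two identical laws every score has AUROC $\frac12$, so the supremum tends to $\frac12$.

Now let $\nu$ be any law that is not singular. For suitable $\eta_0$ there is a measure $\nu'$ of mass $\pi>0$ that is dominated both by $\nu$ and by the uniform law on $(0,\eta_0)$. Use the same example, and let $\Pi_k$ be the part of the law of $Y_k$ contributed by $\nu'$. By the uniform case, $\Pi_k(E)\le P(X\in E)+o(1)$ uniformly in $E$. Lemma 8 gives $1-\mathrm{AUROC}_k(\Phi)\ge\pi^2/16$ for all large $k$ and all $\Phi$. ∎

## 4 Conclusion & Outlook

A single counter attack detects CW attacks in all $\ell_p$ norms, $1\le p\le\infty$, on any given ReLU network. Its false positive rate is of the order of the attacker's learning rate, and no detector has a better guarantee in general. A confidence parameter drawn from a known law prevents asymptotically perfect detection only if that law has an absolutely continuous part.

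Some questions remain. The constant in Theorem 3 depends on the attack sequence. For arbitrary stopping rules we therefore obtain the optimal false positive rate and convergence of the AUROC, but no rate for the AUROC. Our constants can also be very large for networks with many linear regions. Finally, like [14], we analyze the projected subgradient form of the attack. Adaptive optimizers such as Adam, and the case $p=0$, are not treated.

## A Additional Theoretical Considerations

### A.1 Descent Away from Stationary Points

*Proof of Lemma 1.* Fix a finite family $\mathcal H$ of hyperplanes, including those of the facets of $Q$, such that $h$ is affine on every *cell*, that is, on every component of $\mathbb R^n\setminus\bigcup\mathcal H$. A *face* is a maximal set of points with the same position relative to each hyperplane (on it, or on a given side). Faces are convex and relatively open.

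The set $\partial h(z)$ is the convex hull of the gradients on the cells whose closures contain $z$. The cone $N_Q(z)$ is generated by the outer normals of the facets through $z$. So $\Gamma(z)=\partial h(z)+N_Q(z)$ is a closed convex set that depends only on the face of $z\in Q$. All its elements have the same orthogonal projection $w(z)$ onto the direction space of that face, namely the gradient of $h$ along the face.

It follows that $h$ is constant on each face that meets $S(h)$, so there are finitely many stationary values. Since $\Gamma(x)\subset\Gamma(z)$ for $x\in Q$ near $z$, the set $S(h)$ is closed.

Let $\mu\in(0,1]$ be a lower bound for the finitely many non-zero values of $|w(z)|$ and $\operatorname{dist}(0,\Gamma(z))$. Put $\varepsilon=\mu/2$.

We also need a fact from linear algebra. There are $\Theta\ge1$ and $d_0>0$ with the following property. If a point is within $d\le d_0$ of every member of a subfamily of $\mathcal H$, then the intersection of the subfamily is non-empty and lies within $\Theta d$ of that point. Indeed, the residual of an inconsistent linear system is bounded away from zero, and for a consistent system the pseudo-inverse gives the estimate. There are only finitely many subfamilies.

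Call $\tau=\sum_{i<l}\gamma_i$ the *duration* of a run $z_0,\dots,z_l$, and put $\theta_r=2^{-r-1}\mu^2$.

**Claim.** *For every integer $r\ge0$ there are $R_r\ge L$, $C_r\ge1$ and $\bar\gamma_r>0$ with the following property. Let an $\varepsilon$-run have steps at most $\gamma\le\bar\gamma_r$. Suppose that $V=\bigcup_iB(z_i,R_r\gamma)$ misses $S(h)$ and meets at most $r$ members of $\mathcal H$. Then*
$$h(z_l)-h(z_0)\le-\theta_r\tau+C_r\gamma.$$

The set $V$ is connected because $R_r\ge L$. For $r=0$ take $R_0=L$ and $C_0=\bar\gamma_0=1$. The run lies in a single cell in the interior of $Q$, so the projection is inactive. The gradient $g$ on this cell satisfies $|g|\ge\mu$. Each step lowers $h$ by $\gamma_i\langle g,g+e_i\rangle\ge\gamma_i\mu^2/2$.

For $r\ge1$ put
$$T=\frac{C_{r-1}}{\theta_r},\qquad R'=L(T+1)+R_{r-1},\qquad R_r=\Theta R',\qquad\bar\gamma_r=\min\Big\{\bar\gamma_{r-1},\frac{d_0}{R'}\Big\}.$$
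Let $\mathcal H'$ be the set of hyperplanes met by $V$. By induction we may assume $|\mathcal H'|=r$. Call $z_i$ *central* if $B(z_i,R'\gamma)$ meets every member of $\mathcal H'$.

*Stretches without central points.* Consider a stretch of duration $\tau'$ in which no point is central, except possibly the last. Cut it into pieces with durations in $[T\gamma,(T+1)\gamma]$, followed by at most one shorter piece.

The balls of radius $R_{r-1}\gamma$ around the points of a piece lie in the ball of radius $R'\gamma$ around its first point. That ball is contained in $V$ and meets at most $r-1$ hyperplanes. So the induction hypothesis applies to every piece. On a piece of duration $\tau''\ge T\gamma$, the change of $h$ is at most
$$-2\theta_r\tau''+C_{r-1}\gamma\le-\theta_r\tau''.$$
Over the whole stretch, $h$ thus changes by at most $-\theta_r\tau'+C_{r-1}\gamma$.

*The stretch between the first and the last central point.* Let these points be $z_i$ and $z_j$, and let $\tau'$ be the duration between them. Both lie within $R_r\gamma$ of the non-empty affine subspace $W=\bigcap\mathcal H'$. Let $z$ be the point of $W$ nearest to $z_i$. Then $z\in V$.

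The connected set $V$ lies in a single cell $O$ of the family $\mathcal H\setminus\mathcal H'$. Thus $z$ lies on all members of $\mathcal H'$, and strictly on the same side as $z_i$ of all other hyperplanes. This has three consequences:

- $z\in Q\setminus S(h)$, and the face of $z$ is open in $W$;
- every cell of $\mathcal H$ inside $O$ has $z$ in its closure;
- every facet hyperplane of $Q$ that meets $O$ contains $z$.

Therefore $\partial h(x)\subset\partial h(z)$ and $N_Q(x)\subset N_Q(z)$ for all $x\in O\cap Q$. Moreover, $h(x)=h(z)+\langle g,x-z\rangle$ for some $g\in\partial h(z)$. With $w=w(z)$, the vector $g-w$ is orthogonal to $W$ and has norm at most $L$. Hence
$$|h(x)-h(z)-\langle w,x-z\rangle|\le L\operatorname{dist}(x,W).$$
Writing $\Delta=z_i-z_j$, we obtain
$$h(z_j)-h(z_i)\le-\langle w,\Delta\rangle+2LR_r\gamma. \tag{9}$$

Each step has the form $z_{k+1}=z_k-\gamma_k(g_k+v_k+e_k)$ with $v_k\in N_Q(z_{k+1})$. Here $g_k+v_k\in\Gamma(z)$. By convexity, $\Delta=\tau'(G+e)$ with $G\in\Gamma(z)$ and $|e|\le\mu/2$.

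If $w\ne0$, then $\langle w,G\rangle=|w|^2$ and $|w|\ge\mu$. So $\langle w,\Delta\rangle\ge\mu^2\tau'/2$.

If $w=0$, let $u$ be the element of least norm in $\Gamma(z)$. It is orthogonal to $W$, and it satisfies $|u|\ge\mu$ and $\langle u,G\rangle\ge|u|^2$. Hence
$$\tau'|u|\mu/2\le\langle u,\Delta\rangle\le2|u|R_r\gamma,$$
which gives $\mu^2\tau'/2\le2R_r\gamma$.

In both cases (9) yields $h(z_j)-h(z_i)\le-\mu^2\tau'/2+4LR_r\gamma$.

*Assembling the run.* If there is no central point, the first estimate covers the whole run. Otherwise the run consists of a stretch of the first kind, the middle stretch, at most one further step, and another stretch of the first kind. Some of these may be empty. The single step changes $h$ by at most $L^2\gamma\le-\theta_r\gamma_j+(L^2+1)\gamma$. The Claim follows with
$$C_r=2C_{r-1}+4LR_r+L^2+1.$$

Part (a) of the lemma is the Claim for $r=|\mathcal H|$, with $\theta=\theta_r$, $\bar\gamma=\bar\gamma_r$ and $C=\max\{R_r,C_r\}$. Part (b) follows from (a) with any integer $N\ge2(C+1)/\theta$ and $R=C+LN$. ∎

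### A.2 Stationary Points of the Primary Attack

*Proof of Lemma 2.* The argument follows Nurminskii's scheme [12].

For $1<p<\infty$, take the faces associated with $f$ as in Appendix A.1. On each face, $F$ is strictly convex and differentiable along the face, and at a stationary point this derivative vanishes. So each face contains at most one stationary point, and $S(F)$ is finite. For $p\in\{1,\infty\}$, Lemma 1 applies to $F$ itself. In all cases $F$ has finitely many stationary values.

Let $z\notin S(F)$ be the limit of a subsequence of $(x_k)$. Put $h=F$ if $p\in\{1,\infty\}$, and $h=\langle\nabla\rho_p(z-x_0),\cdot\rangle+af$ otherwise. Then $z\notin S(h)$. For every sufficiently small $r>0$, the ball $B(z,2r)$ misses $S(h)$, and on it
$$|\nabla(F-h)|\le\min\{\varepsilon,\theta/(2L)\}.$$

For large $k$ in the subsequence we have $|x_k-z|\le r/2$, and we can choose $l>k$ with $\tau=\sum_{k\le i<l}\alpha_i\in[r/(4L),r/(2L)]$. Then $x_k,\dots,x_l$ is an $\varepsilon$-run of $h$ inside $B(z,r)$. By Lemma 1(a), for large $k$,
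$$F(x_l)\le F(x_k)-\theta\tau+C\alpha_k+\theta\tau/2\le F(x_k)-\frac{\theta r}{16L}. \tag{10}$$

Suppose that $F(x_k)$ does not converge. Choose $u<u'$ strictly between its lower and upper limits, where $u$ is not a stationary value. There are infinitely many $k$ such that $F(x_k)\le u$ and the subsequent values stay above $u$ until they exceed $u'$. Since $|x_{k+1}-x_k|\to0$, a subsequence of these $x_k$ tends to a point $z$ with $F(z)=u$. Choose $r$ so small that also $F<u'$ on $B(z,r)$. By (10), the values fall below $u$ before they reach $u'$, a contradiction.

So $F(x_k)$ converges, and (10) then excludes non-stationary accumulation points. For $1<p<\infty$, the bounded sequence $(x_k)$ has finitely many accumulation points and vanishing increments. It therefore converges. ∎

### A.3 An Upper Bound on the AUROC

**Lemma 8.** *Suppose that the law of $Y_k$ given $\mathcal A$ dominates a measure $\Pi$ of mass $\pi>0$. Suppose also that, for some $\Lambda>0$, we have $\Pi(E)\le\Lambda P(X\in E)+\pi/4$ for all Borel sets $E\subset Q$. Then $1-\mathrm{AUROC}_k(\Phi)\ge\pi^2/(16\Lambda)$ for every score $\Phi$.*

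*Proof.* Put $\Psi(y)=P(\Phi(X')\le\Phi(y))$. As for any p-value, $P(\Psi(X)\le u)\le u$ for all $u\geq0$. Hence the set $E=\{\Psi\le\pi/(4\Lambda)\}$ satisfies $\Pi(E)\le\pi/2$, and its complement has $\Pi$-measure at least $\pi/2$. Therefore
$$1-\mathrm{AUROC}_k(\Phi)\ge\tfrac12\,\mathbb E[\Psi(Y_k)\mid\mathcal A]\ge\frac12\cdot\frac\pi2\cdot\frac{\pi}{4\Lambda}.\qquad∎$$

## References

[1] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.

[2] J. Bolte, T. Le, É. Moulines, E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517.

[3] N. Carlini, D. Wagner. Towards evaluating the robustness of neural networks. *IEEE Symposium on Security and Privacy*, 2017.

[4] E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

[5] F. H. Clarke. *Optimization and Nonsmooth Analysis.* SIAM, 1990.

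[6] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.

[7] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Program.* 13, 1977.

[8] H. Hosseini, S. Kannan, R. Poovendran. Are odds really odd? Bypassing statistical detection of adversarial examples. arXiv:1907.12138.

[9] L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

[10] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. arXiv:1706.06083.

[11] S. Marro, M. Lombardi. Computational asymmetries in robust classification. *ICML*, 2023.

[12] E. A. Nurminskii. Convergence conditions for nonlinear programming algorithms. *Cybernetics* 8, 1972.

[13] N. Papernot, P. McDaniel, X. Wu, S. Jha, A. Swami. Distillation as a defense to adversarial perturbations against deep neural networks. arXiv:1511.04508.

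[14] M. Rottmann, K. Maag, M. Peyron, N. Krejić, H. Gottschalk. Detection of iterative adversarial attacks via counter attack. arXiv:2009.11397.

[15] C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, R. Fergus. Intriguing properties of neural networks. arXiv:1312.6199.

[16] F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. arXiv:2107.11630.

[17] N. Worzyk, O. Kramer. Adversarials$^{-1}$: Defending by attacking. *IJCNN*, 2018.

[18] R. Zhang, Y. Zhu, X. Cao, H. Yu, J. Liu. Adversarial detection for pre-trained classifiers via Lipschitz-margin analysis with certification. arXiv:2610.15359.

[19] Q. Zhou, R. Zhang, B. Wu, W. Li, T. Mo. Detection by attack: Detecting adversarial samples by undercover attack. *ESORICS*, 2020.
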